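Claude

*Autonomous unpublished manuscript*

*Research Article*

# Over-Fitting in $l^p$-Norm Multiple Kernel Learning with Finitely Many Kernels: A Lower Bound along the Regularization Path and an Example at Its End

Lv and Zhu proved polynomial learning rates for $l^p$-norm multiple kernel learning (MKL) with a suitably chosen regularization parameter $\lambda$. We study how far such rates survive as $\lambda$ decreases. Take any finite set of Mercer kernels able to interpolate the sample, and any $1\le p\le\infty$. Suppose that the outputs are bounded and noisy, the regression function stays away from the projection level, and the regularization error decays polynomially. We prove that, for infinitely many sample sizes $m$, some $\lambda\le 1/m$ gives expected excess error at least $1/(\log m\,(\log\log m)^3)$. No further condition on the spectra or correlations of the kernels is needed, and the order is optimal up to the iterated logarithm. The obstruction does not extend to $\lambda=0$. For each Sobolev class on a cube we construct two $C^\infty$ kernels, independent of $m$ and $p$, whose MKL interpolant attains the minimax rate for every $p<\infty$. Here the input density must be bounded above and below, and the bounded outputs must not concentrate at zero.

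## 1. Introduction

### 1.1. Overview of Over-Fitting in Multiple Kernel Learning

Multiple kernel learning fits a function together with a nonnegative combination of given kernels [2–4]. Its error has been bounded by localization arguments under assumptions that limit the correlation between the kernels [5, 6]. Lv and Zhu [1] used empirical covering numbers instead. They obtained polynomial rates for the least square loss, with exponents arbitrarily close to one for $C^\infty$ kernels and targets in the hypothesis space. Their regularization parameter is never smaller than $1/m$. They credit the regularization with preventing over-fitting, and they identify the choice of $\lambda$ as the main difficulty of the method.

It is natural to ask whether a good set of kernels could remove this difficulty. Can polynomial rates hold for all sufficiently weak regularization, say for every $\lambda\le1/m$? Can they hold with no regularization at all?

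For a single kernel, several answers are known under structural assumptions. Interpolation of noisy data in fixed dimension is inconsistent for various Sobolev and translation invariant kernels [7–9, 11]. It has no polynomial rate under polynomial eigenvalue decay and additional regularity [10]. Related negative results hold for Sobolev spaces that are not Hilbert spaces [12]. On the positive side, a model with independent features and very slow eigenvalue decay can interpolate consistently at a logarithmic rate [13]. Faster rates have been obtained by letting the kernel [11] or the dimension [14] change with $m$; see [15] for general norms in high dimension.

In this paper the kernels are fixed and finite in number, and their weights are learned. The first question then has a negative answer for every interpolating dictionary, under mild conditions on the distribution. The second has a positive answer for a suitable dictionary of two kernels.

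### 1.2. Algorithm and Main Consequences

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[-T,T]$, with marginal $\rho_X$ and regression function $f_\rho$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$. We write $\mathcal E$ and $\mathcal E_{\mathbf z}$ for the expected and empirical square errors, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $|\cdot|$ for the Euclidean norm.

A *dictionary* is a finite list of Mercer kernels $K_1,\dots,K_M$, with reproducing kernel Hilbert spaces $\mathcal H_{K_j}$. Put $\widetilde K=\sum_jK_j$ and $K_\theta=\sum_j\theta_jK_j$. For $1\le p\le\infty$ let $q=2p/(p+1)$, with $q=2$ when $p=\infty$, and define

$$\|f\|_{2,q}=\min\Big\{\Big(\sum_j\|f_j\|_{K_j}^q\Big)^{1/q}: f=\sum_jf_j\Big\}.$$

The variational formula of [3], quoted as Lemma 1.1 in [1], gives

$$\|f\|_{2,q}^2=\min_{\theta\in\Theta}\|f\|_{K_\theta}^2,\qquad \Theta=\{\theta\ge0:\|\theta\|_{l^p}\le1\}.\tag{1.1}$$

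The algorithm is

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{\widetilde K}}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{2,q}^2\big\}.\tag{1.2}$$

We call the dictionary *interpolating* if, for every $m$, the Gram matrix of $\widetilde K$ at $x_1,\dots,x_m$ is almost surely invertible. In that case $f_{\mathbf z,0}$ denotes a function of least norm $\|\cdot\|_{2,q}$ with $f(x_i)=y_i$ for all $i$. If a minimizer is not unique, any measurable choice is allowed.

Let $\pi$ be the projection of function values onto $[-T,T]$. We study the expected excess error and the expected regularized training error,

$$e_m(\lambda)=\mathbb E\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2,\qquad J_m(\lambda)=\mathbb E\big\{\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|_{2,q}^2\big\}.$$

As in [1], the regularization error is $\mathcal A_q(\lambda)=\inf_f\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_{2,q}^2\}$.

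**Theorem 1.1.** *Let the dictionary be interpolating and $1\le p\le\infty$. Assume that $\|f_\rho\|_\infty<T$, that $\mathcal E(f_\rho)>0$, and that $\mathcal A_q(\lambda)\le C_\beta\lambda^\beta$ for some $\beta>0$. Then, for every $\eta>0$, there are infinitely many $m$ for which some $\lambda\in(0,1/m]$ satisfies*

$$J_m(\lambda)\le\eta\qquad\text{and}\qquad e_m(\lambda)\ge\frac1{\log m\,(\log\log m)^3}.\tag{1.3}$$

Projection can only decrease the error, so the lower bound also holds without it. Theorem 1.1 follows from the nonasymptotic inequality in Theorem 4.1. Since $\eta$ is arbitrary, one might expect the same obstruction at $\lambda=0$. Our example shows that it can disappear there.

**Definition 1.2.** Let $X=[0,1]^n$. We call $\rho$ *regular* if, for some $C_0\ge1$, the marginal $\rho_X$ has a density with values in $[1/C_0,C_0]$, and $\rho(|y|\le t)\le C_0/\log(1/t)$ for $0<t<1$.

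The condition on $y$ holds for outputs $\pm T$, and for outputs with a bounded density.

**Theorem 1.3.** *Let $X=[0,1]^n$. In each case below there are two $C^\infty$ Mercer kernels and numbers $\lambda_m^*>0$ with the following property. For every regular $\rho$ the dictionary is interpolating, and for every $1\le p<\infty$ the stated bound holds uniformly in $0\le\lambda\le\lambda_m^*$.*

*(a) For one pair of kernels, $e_m(\lambda)=O(m^{-1}\log m)$ whenever $f_\rho\in\mathcal H_{\widetilde K}$.*

*(b) For each $s>0$ there is a pair for which $e_m(\lambda)=O(m^{-2s/(2s+n)})$ whenever $f_\rho\in H^s(X)$.*

The rate in (b) is the usual minimax rate [19]. Theorem 1.3 is a special case of Theorem 5.1.

## 2. Key Error Analysis

The idea behind the lower bound is as follows. If $f_{\mathbf z,\lambda}$ generalizes well, then $f_{\mathbf z,\lambda}-f_\rho$ fits the training noise while nearly vanishing on a second, independent sample. For a finite dictionary, this costs as much per noisy point as fitting noise on both samples.

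Fix $m\ge2$ and $\lambda>0$, and put $\Lambda=m\lambda$. Draw $2m$ examples, of which the first $m$ form $\mathbf z$. Write

$$\varepsilon_i=y_i-f_\rho(x_i),\qquad \bar\varepsilon=(\varepsilon_1,\dots,\varepsilon_m,0,\dots,0)\in\mathbb R^{2m},\qquad \sigma^2(x)=\operatorname{Var}(y\mid x)\le T^2.$$

**Definition 2.1.** For a set $S\subset\{1,\dots,2m\}$ of deleted indices and $\mathbf v\in\mathbb R^{2m}$, let

$$\Phi_S(\mathbf v)=\min_f\Big\{\sum_{i\notin S}(v_i-f(x_i))^2+\Lambda\|f\|_{2,q}^2\Big\}.$$

We omit $S$ when it is empty.

The function $\sqrt{\Phi_S}$ is a seminorm, and $\Phi_S(\mathbf v)\le\Phi(\mathbf v)\le|\mathbf v|^2$. Hence

$$|\Phi_S(\mathbf v)-\Phi_S(\mathbf w)|\le(|\mathbf v|+|\mathbf w|)\sqrt{\Phi(\mathbf v-\mathbf w)}.\tag{2.1}$$

Let $G_\theta$ be the Gram matrix of $K_\theta$ at the $2m$ inputs, and let $R_\theta=(I+G_\theta/\Lambda)^{-1}$. Let $R_\theta^S$ be the corresponding matrix for the inputs outside $S$, padded with zeros. By (1.1) and the formula for ridge regression,

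$$\Phi_S(\mathbf v)=\min_{\theta\in\Theta}\mathbf v^{\top}R_\theta^S\mathbf v.\tag{2.2}$$

Finally, set

$$\psi(\theta)=\mathbb E\big[\sigma^2(x_1)(R_\theta)_{11}\big],\qquad \Psi=\inf_{\theta\in\Theta}\psi(\theta)\le T^2.$$

**Proposition 2.2.** *Let $S=\{i>m:|f_{\mathbf z,\lambda}(x_i)|>T\}$. Then*

$$J_{2m}(\lambda/2)-J_m(\lambda)\le e_m(\lambda)+8T\sqrt{\mathcal A_q(\lambda)}+\Big\{\Psi-\frac1m\mathbb E\Phi_S(\bar\varepsilon)\Big\}.\tag{2.3}$$

*Proof.* Let $\mathbf f=(f_\rho(x_i))_{i\le2m}$. Inserting a deterministic function in the definition of $\Phi$ gives $\mathbb E\Phi(\mathbf f)\le2m\mathcal A_q(\lambda)$. Inserting a deterministic $\theta$ in (2.2) gives $\mathbb E\Phi(\varepsilon)\le2m\Psi$, where $\varepsilon=(\varepsilon_i)_{i\le2m}$. Since $\mathbb E\Phi(\mathbf f+\varepsilon)=2mJ_{2m}(\lambda/2)$, inequality (2.1) yields

$$J_{2m}(\lambda/2)\le\Psi+3T\sqrt{\mathcal A_q(\lambda)}.\tag{2.4}$$

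Next insert $f_{\mathbf z,\lambda}$ in the definition of $\Phi_S(\mathbf f+\bar\varepsilon)$. The first $m$ terms and the penalty have total expectation $mJ_m(\lambda)$. At the remaining undeleted inputs the function equals its projection, so those terms have total expectation at most $me_m(\lambda)$. We have $|\bar\varepsilon|\le2T\sqrt m$ and $|\mathbf f+\bar\varepsilon|\le T\sqrt{2m}$. Therefore (2.1) gives

$$\frac1m\mathbb E\Phi_S(\bar\varepsilon)\le J_m(\lambda)+e_m(\lambda)+5T\sqrt{\mathcal A_q(\lambda)}.\tag{2.5}$$

Adding (2.4) and (2.5) proves the claim. □

## 3. Estimation on Sample Error

It remains to bound the term in braces in (2.3). Both the minimizing weights and the deleted set depend on the noise, so the estimate must be uniform in both. We use two standard inequalities.

**Lemma 3.1.** *(a) (McDiarmid [17].) If a function $Z$ of $N$ independent variables changes by at most $a$ when one variable is changed, then $\mathbb P(|Z-\mathbb EZ|>u)\le2\exp(-2u^2/(Na^2))$.*

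*(b) (Hanson–Wright [16].) If $\xi\in\mathbb R^m$ has independent centered coordinates bounded by $2T$, and $A$ is an $m\times m$ matrix with $\|A\|\le1$, then*

$$\mathbb P\big(|\xi^\top A\xi-\mathbb E\xi^\top A\xi|>T^2u\big)\le2\exp(-c\min\{u^2/m,u\})$$

*with an absolute constant $c>0$.*

Define $h(t)=t\log(4/t)$ for $0<t\le1$, with $h(0)=0$ and $h(t)=\log4$ for $t>1$. This function is nondecreasing.

**Proposition 3.2.** *Let $S\subset\{m+1,\dots,2m\}$ be any random set with $\mathbb E|S|\le bm$, where $0\le b\le1$. Then, with an absolute constant $C$,*

$$\Psi-\frac1m\mathbb E\Phi_S(\bar\varepsilon)\le4T^2h(b)+CT^2\sqrt{\frac{M\log m}m}.\tag{3.1}$$

*Proof.* We may assume $M\log m\le m$, since otherwise the claim follows from $\Psi\le T^2$. By continuity of $h$ we may also assume $b>0$.

*Discretizing the weights.* Round each coordinate of each $\theta\in\Theta$ upward to $\{1/m,2/m,\dots,1\}$. The resulting set $\Theta'$ has at most $m^M$ elements. Increasing $\theta$ decreases $R_\theta^S$ in the positive semidefinite order. Thus, with $A_{\theta,S}=R_\theta-R_\theta^S$,

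$$\Phi_S(\bar\varepsilon)\ge\min_{\theta\in\Theta'}\bar\varepsilon^\top R_\theta\bar\varepsilon-\max_{\theta\in\Theta'}\bar\varepsilon^\top A_{\theta,S}\bar\varepsilon.\tag{3.2}$$

If $\theta\in\Theta'$ and $\gamma=1+M/m$, then $\theta/\gamma\in\Theta$ and $R_\theta\succeq R_{\theta/\gamma}/\gamma$. Consequently,

$$\psi(\theta)\ge\Psi-T^2M/m,\qquad\theta\in\Theta'.\tag{3.3}$$

The block inversion formula gives $A_{\theta,S}=(R_\theta)_{\cdot S}((R_\theta)_{SS})^{-1}(R_\theta)_{S\cdot}$. In particular,

$$0\preceq A_{\theta,S}\preceq R_\theta\preceq I,\qquad\operatorname{rank}A_{\theta,S}\le|S|.\tag{3.4}$$

These last facts hold for every subset of $\{1,\dots,2m\}$.

*The first term of (3.2).* Given the inputs, $\bar\varepsilon^\top R_\theta\bar\varepsilon$ has mean $Z_\theta=\sum_{i\le m}\sigma^2(x_i)(R_\theta)_{ii}$. By exchangeability, $\mathbb EZ_\theta=m\psi(\theta)$.

Replacing $R_\theta$ by $R_\theta^{\{k\}}$ in $Z_\theta$ produces a quantity that does not depend on $x_k$. By (3.4), the replacement decreases $Z_\theta$ by an amount in $[0,T^2]$. So changing one input changes $Z_\theta$ by at most $T^2$. Apply Lemma 3.1(a) to $Z_\theta$, and Lemma 3.1(b) conditionally on the inputs. After decreasing $c$, we get

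$$\mathbb P\big(|\bar\varepsilon^\top R_\theta\bar\varepsilon-m\psi(\theta)|>T^2u\big)\le4\exp(-c\min\{u^2/m,u\}).$$

A union bound over $\Theta'$, integration in $u$, and (3.3) now give

$$\mathbb E\min_{\theta\in\Theta'}\bar\varepsilon^\top R_\theta\bar\varepsilon\ge m\Psi-CT^2\sqrt{mM\log m}.\tag{3.5}$$

*The second term of (3.2).* Condition on the inputs, and fix $\theta$ and a deterministic set $S'$. Each $\varepsilon_i$ is centered and lies in an interval of length $2T$. Hoeffding's lemma gives $\mathbb Ee^{\mathbf w^\top\bar\varepsilon}\le e^{T^2|\mathbf w|^2/2}$ for every $\mathbf w$. Put $A=A_{\theta,S'}$, and let $\mathbf g$ be an independent standard Gaussian vector. By (3.4),

$$\mathbb E\exp\frac{\bar\varepsilon^\top A\bar\varepsilon}{4T^2}=\mathbb E\exp\frac{\mathbf g^\top A^{1/2}\bar\varepsilon}{\sqrt2\,T}\le\mathbb E\exp\frac{\mathbf g^\top A\mathbf g}4\le2^{|S'|/2}.$$

Define

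$$W=\max_{\theta\in\Theta',\ S'\subset\{m+1,\dots,2m\}}\Big\{\frac{\bar\varepsilon^\top A_{\theta,S'}\bar\varepsilon}{4T^2}-|S'|\log\frac{\sqrt2}b\Big\}.$$

Then $\mathbb Ee^W\le m^M\sum_{S'}b^{|S'|}=m^M(1+b)^m$, so $\mathbb EW\le M\log m+bm$. Take $S'=S$ inside the maximum and use $\sqrt2\,e<4$. This gives

$$\mathbb E\max_{\theta\in\Theta'}\bar\varepsilon^\top A_{\theta,S}\bar\varepsilon\le4T^2\big(M\log m+mh(b)\big).\tag{3.6}$$

Combining (3.2), (3.5) and (3.6) proves (3.1). □

## 4. Total Lower Bounds

For a Mercer kernel $K$ whose integral operator on $L^2_{\rho_X}$ has eigenvalues $\mu_i$, let $\mathcal N_K(\lambda)=\sum_i\mu_i/(\mu_i+\lambda)$. For a positive semidefinite matrix $G$, put $d(G)=\operatorname{tr}G(G+I)^{-1}$. If $G$ is the Gram matrix of $K$ at $m$ random inputs, then

$$\mathbb E\,d(G/\Lambda)\le\mathcal N_K(\Lambda/m).\tag{4.1}$$

This is Jensen's inequality applied to the empirical covariance operator, which has the same nonzero eigenvalues as $G/m$.

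**Theorem 4.1.** *Let the dictionary be arbitrary, let $1\le p\le\infty$, and assume $\tau:=T-\|f_\rho\|_\infty>0$. For all $m\ge2$ and $\lambda>0$,*

$$J_{2m}(\lambda/2)-J_m(\lambda)\le8T^2h\Big(\frac{e_m(\lambda)}{\tau^2}\Big)+CT^2\sqrt{\frac{M\log m}m}+8T\sqrt{\mathcal A_q(\lambda)}.\tag{4.2}$$

*If $\sum_k\sqrt{\mathcal A_q(2^{-k}\lambda)}<\infty$, then also*

$$\sum_{k=0}^\infty h\Big(\frac{e_{2^km}(2^{-k}\lambda)}{\tau^2}\Big)\ge\frac{\mathcal E(f_\rho)-J_m(\lambda)}{8T^2}-C\sqrt{\frac{M\log m}m}-\frac1T\sum_{k=0}^\infty\sqrt{\mathcal A_q(2^{-k}\lambda)}.\tag{4.3}$$

*The constants $C$ are absolute.*

Thus, up to the two remainders, any amount by which the training objective falls below the Bayes error must reappear as excess error along the schedule that keeps $m\lambda$ constant.

*Proof.* At each index of the set $S$ in Proposition 2.2, the projected error is at least $\tau$ in absolute value. Hence $\mathbb E|S|\le bm$ with $b=\min\{1,e_m(\lambda)/\tau^2\}$. Since $e_m(\lambda)\le4T^2$ and $h(b)\ge b$, we also have $e_m(\lambda)\le4T^2h(b)$. Propositions 2.2 and 3.2 now give (4.2).

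Because $\|f\|_{2,q}\ge\|f\|_{\widetilde K}$, the minimum in (1.2) is at least $m^{-1}\mathbf y^\top(I+G/\Lambda)^{-1}\mathbf y$, where $G$ is the Gram matrix of $\widetilde K$. Averaging over the noise and using (4.1), we obtain

$$J_m(\lambda)\ge\mathcal E(f_\rho)-T^2\mathcal N_{\widetilde K}(\lambda)/m.$$

The eigenvalues are summable, so $\lambda\mathcal N_{\widetilde K}(\lambda)\to0$ as $\lambda\to0$. Therefore

$$\liminf_{k\to\infty}J_{2^km}(2^{-k}\lambda)\ge\mathcal E(f_\rho).\tag{4.4}$$

Summing (4.2) over the pairs $(2^km,2^{-k}\lambda)$ proves (4.3). □

*Proof of Theorem 1.1.* We may assume $\eta<\mathcal E(f_\rho)$. Let $\delta_k$ be the lower bound in (1.3) at $m=2^k$. Suppose the conclusion fails. Then, for all large $k$, the conditions $\lambda\le2^{-k}$ and $J_{2^k}(\lambda)\le\eta$ imply $e_{2^k}(\lambda)<\delta_k$.

We have $h(\delta_k/\tau^2)=O(k^{-1}\log^{-2}k)$. So we can choose $k_0$ large enough that the implication holds for $k\ge k_0$ and

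$$\sum_{k\ge k_0}\Big\{8T^2h(\delta_k/\tau^2)+CT^2\sqrt{Mk2^{-k}}+8T\sqrt{\mathcal A_q(2^{-k})}\Big\}\le\frac\eta2.$$

Since the dictionary is interpolating, dominated convergence gives $J_m(\lambda)\to0$ as $\lambda\to0$ for each fixed $m$. Choose $\Lambda\in(0,1]$ with $J_{2^{k_0}}(\Lambda2^{-k_0})\le\eta/2$. Induction using (4.2) and the monotonicity of $\mathcal A_q$ shows that $J_{2^k}(\Lambda2^{-k})\le\eta$ for every $k\ge k_0$. This contradicts (4.4). □

**Remark 4.2.** The logarithmic order is attained. Let $X=\{-1,1\}^{\mathbb N}$ with the uniform measure, let $y=\pm1$ be symmetric and independent of $x$, and take the single kernel

$$K(x,x')=\sum_i\mu_ix^{(i)}x'^{(i)},\qquad\mu_i=\frac1{i\log^2(i+1)}.$$

The assumptions of Theorem 1.1 hold with $T=1$. Given the inputs, the mean error without projection is $\operatorname{tr}\big(G'(G+m\lambda I)^{-2}\big)$, where $G'$ is the Gram matrix formed with $\mu_i^2$ in place of $\mu_i$. This trace is largest at $\lambda=0$.

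The variance estimate of Bartlett et al. [13] provides constants $c_1,c_2$ with the following property. If $k\le m/c_1$ and $\sum_{i>k}\mu_i\ge c_2m\mu_{k+1}$, then with probability at least $1-7e^{-m/c_1}$ the trace at $\lambda=0$ is at most

$$c_1\Big(\frac km+\frac{m\sum_{i>k}\mu_i^2}{(\sum_{i>k}\mu_i)^2}\Big).$$

Taking $k$ to be a large multiple of $m/\log m$ gives $\sup_{\lambda\ge0}e_m(\lambda)=O(1/\log m)$.

**Remark 4.3.** The remainder in (4.2) must depend on $M$. Let $X=\{1,\dots,M\}$ with the uniform measure, $K_j=\mathbf 1_{\{j\}}\otimes\mathbf 1_{\{j\}}$ and $p=1$, with outputs as in Remark 4.2. When the inputs are distinct, the minimum in (1.2) equals $\lambda m^2/(1+\lambda m^2)$. For $\lambda=m^{-2}$ and $M\to\infty$, the left side of (4.2) therefore tends to $2/3-1/2$. On the other hand, $e_m(\lambda)\le m/M$ and $\mathcal A_q=0$.

The lower bounds in [7–13] use a prescribed function space, a spectral condition, or independent features. In their settings they give more precise conclusions, valid at every large sample size. Theorem 4.1 needs none of that structure, and it allows both learned weights and projection. In return, Theorem 1.1 locates the large error only at infinitely many $m$ and at some positive $\lambda$. The next section shows that $\lambda=0$ cannot be substituted.

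## 5. Learning Rates at the End of the Path

Throughout this section $X=[0,1]^n$ and $M=2$.

**Theorem 5.1.** *Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, and let $\omega(m)\ge1$ tend to infinity. There are $C^\infty$ Mercer kernels $K_1,K_2$ and numbers $\lambda_m^*>0$, depending only on $K$ and $\omega$, such that the following holds for every regular $\rho$. The dictionary is interpolating, and for $1\le p<\infty$, all sufficiently large $m$, and $0\le\lambda\le\lambda_m^*$,*

$$e_m(\lambda)\le C\Big\{\inf_{f\in\mathcal H_{K+\widetilde K}}\Big(\|f-f_\rho\|_\rho^2+\frac{\|f\|_{K+\widetilde K}^2}m\Big)+\frac{\mathcal N_K(1/m)+\omega(m)}m\Big\}.\tag{5.1}$$

*Here $C$ depends only on $C_0,T,\kappa$. The bound also holds without projection if the expectation is restricted to an event of probability at least $1-C/m$.*

The kernels consist of levels, assigned alternately to $K_1$ and $K_2$. Each level adds narrow spikes to a discretization of $K$, so that interpolation imitates ridge regression. This device comes from [9, 11], where the spikes are chosen afresh for each $m$.

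Here the sample itself must select the level. Long before the spikes of one level become too wide, an input falls in a thin slab where that level vanishes and the next level is very small. Fitting this input makes the component in the other space very large. Since $q<2$, further use of that space then costs almost nothing, and the old level is abandoned.

### 5.1. Construction of the Kernels

Put $t_0=1$, $V_0=\{0\}$ and $\mathcal C_0=\{X\}$. For $l=1,2,\dots$ make the following choices in order.

1. Choose a power of two $t_l\ge2t_{l-1}^5$ such that $\dim V_{l-1}\le\omega(m)$ and $|\mathcal C_{l-1}|\le\sqrt m$ for all $m\ge\sqrt{t_l}$.
2. Partition $X$ into half-open cubes of side $1/N_l$, assigning boundary points to adjacent cubes. Here $N_l\ge t_l^6$ is a power of two. Write $c_Q$ for the center of a cube $Q$, and $[x]$ for the center of the cube containing $x$. Take $N_l$ so large that $\|K(x,\cdot)-K([x],\cdot)\|_K\le1/t_l$ for all $x$.
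3. For each such cube choose a $C^\infty$ function $0\le\phi_Q\le1$ supported in its interior. Require that $P_l=\bigcup_Q\{\phi_Q=1\}$ have volume at least $1-1/N_l$. Let $V_l$ be the span of $V_{l-1}$ and these functions.
4. Choose a partition $\mathcal C_l$ of $X$ into equal cubes on each of which every $u\in V_l$ oscillates by at most $\|u\|_\infty/2$. This is possible because $V_l$ is a finite-dimensional space of continuous functions.

Define $B_0=X$ and, for $l\ge1$,

$$B_l=\{x:x^{(1)}<1/t_l\},\qquad A_l=B_{l-1}\setminus B_l,\qquad O_l=X\setminus B_{l-1},\qquad I_l=[\sqrt{t_{l-1}},\,t_l^2].$$

Each $m$ lies in at most two of the intervals $I_l$. For a union $E$ of cubes of level $l$, let

$$W_{l,E}(x,x')=\sum_{Q,Q'\subset E}\big(K(c_Q,c_{Q'})+\delta_{QQ'}\big)\phi_Q(x)\phi_{Q'}(x').$$

The levels and the dictionary are

$$U_l=a_l\Big(\sum_{k\le l-2}U_k+W_{l,O_l}\Big)+b_lW_{l,A_l},\qquad K_1=\sum_{l\text{ odd}}U_l,\qquad K_2=\sum_{l\text{ even}}U_l.\tag{5.2}$$

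The positive amplitudes are chosen recursively, starting from $b_0=1$. First take $a_l\le b_{l-1}$ so small that, for every $b_l\le a_l$,

$$\|U_l\|_{C^l(X\times X)}\le2^{-l}\min\{b_{l-1}^3,\,t_{l+1}^{-2}\}.$$

Then take $b_1=a_1$, and for $l\ge2$ take $b_l\le a_l$ as in Lemma 5.4 below. The kernels $K_1,K_2$ are $C^\infty$, and for $l\ge2$,

$$\widetilde K(x,x)\le1,\qquad\sum_{k>l}U_k(x,x)\le b_l^3,\qquad\sum_{k\ge l-1}U_k(x,x)\le t_l^{-2}.\tag{5.3}$$

Also $\mathcal H_{U_l}\subset V_l$, and $U_l$ vanishes if either argument lies in $B_l$. Set $\lambda_m^*=\min\{b_l^5:m\in I_l\}$.

### 5.2. Selection of a Level

**Definition 5.2.** Let $l\ge2$ and $m\in I_l$. A sample is *$l$-typical* if:

- (T1) its inputs lie in $P_l\setminus B_l$ and in distinct cubes of level $l$;
- (T2) some $x_i\in A_l$ has $|y_i|\ge\exp(-t_l^4)$;
- (T3) each cell of $\mathcal C_{l-2}$ contains an input.

Condition (T1) makes the Gram matrix of $U_l$ positive definite. For fixed $m$ its probability tends to one as $l\to\infty$. Thus the dictionary is interpolating.

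**Lemma 5.3.** *Let $\rho$ be regular and $m>t_1^2$. With probability at least $1-C/m$, the sample is $l$-typical for some $l$ with $m\in I_l$.*

*Proof.* Let $l$ be the first index for which $B_l$ contains no input. Then $A_l$ contains an input.

The last slab $B_k$ with $t_k^2<m$ is empty with probability at most $e^{-\sqrt m/C_0}$. The first slab with $t_k>m^2$ is occupied with probability at most $C_0/m$. Outside these two events, $m\in I_l$.

Consider either of the at most two indices $l$ with $m\in I_l$. An input outside $P_l$, or two inputs in one cube, occurs with probability at most $2C_0m^2/N_l\le2C_0/m$. An output with $|y_i|<\exp(-t_l^4)$ occurs with probability at most $C_0m/t_l^4\le C_0/m$. Finally, (T3) fails with probability at most $\sqrt m\,e^{-\sqrt m/C_0}$. □

Let $D$ be the sum of the $U_k$ with $k\le l$ and $k\equiv l\pmod2$. On an $l$-typical sample, let $f^\circ$ be the interpolant of least norm in $\mathcal H_D$.

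**Lemma 5.4.** *The number $b_l$ can be chosen so that, however the later amplitudes are chosen subject to (5.3),*

$$\|f_{\mathbf z,\lambda}-f^\circ\|_\infty\le1/t_l$$

*for every $l$-typical sample, whenever $T\le l$, $q\le2-1/l$ and $0\le\lambda\le b_l^5$.*

*Proof.* Write $b=b_l$. In this proof, constants may depend on $l,t_l,a_l,\kappa$, but not on $b$ or the later amplitudes.

Let $K_j$ be the kernel containing level $l$, and $K_{j'}$ the other kernel. Write $f_{\mathbf z,\lambda}=u+w$ for an optimal decomposition, with $u\in\mathcal H_{K_j}$ and $w\in\mathcal H_{K_{j'}}$. Norms of $u$ and $w$ are taken in these spaces, and $\mathbf u,\mathbf w$ denote their vectors of sample values. Let $\mathbf K,\mathbf D$ be the Gram matrices of $K_j,D$. Put $\mathbf k(x)=(K_j(x,x_i))_i$ and $\mathbf d(x)=(D(x,x_i))_i$.

All levels below $l$ vanish on $B_{l-1}$. By (T1), $\mathbf D$ therefore has two diagonal blocks. The block for $O_l$ is at least $a_lI$, and the block for $A_l$ is at least $bI$. From (5.3),

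$$\|\mathbf K^{-1}\|\le b^{-1},\qquad\|\mathbf K^{-1}-\mathbf D^{-1}\|=O(b),\qquad|\mathbf k(x)-\mathbf d(x)|=O(b^3).\tag{5.4}$$

Since $\|f^\circ\|_D^2\le mT^2/b$, comparison with the pair $(f^\circ,0)$ gives

$$\|u\|+\|w\|=O(b^{-1/2}),\qquad|\mathbf u+\mathbf w-\mathbf y|=O(b^2).\tag{5.5}$$

On $A_l$ we have $K_{j'}(x,x)\le b^3$ and $K_j(x,x)=O(b)$. At the input in (T2), it follows that $w(x_i)=O(b)$. For small $b$, then, $|u(x_i)|\ge\frac12\exp(-t_l^4)$, and hence

$$\|u\|\ge cb^{-1/2}\tag{5.6}$$

for some $c>0$. The block structure also gives $|\mathbf D^{-1}\mathbf w|\le\sqrt m\,(a_l^{-1}+b^{1/2})\|w\|$. Together with (5.4), this yields

$$|\mathbf K^{-1}\mathbf w|=O(\|w\|).\tag{5.7}$$

The pair $(u,w)$ minimizes $\|u\|^q+\|w\|^q$ among all pairs with the same vector $\mathbf u+\mathbf w$. In particular, $u=\mathbf k^\top\mathbf K^{-1}\mathbf u$. Put $w^*=\mathbf k^\top\mathbf K^{-1}\mathbf w$. The pairs $(u+tw^*,(1-t)w)$ all have the same sum on the sample. Differentiating their cost at $t=0$ gives

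$$\|w\|^q\le\|u\|^{q-2}\,\mathbf u^\top\mathbf K^{-1}\mathbf w\le\|u\|^{q-2}\,(\mathbf u+\mathbf w)^\top\mathbf K^{-1}\mathbf w.$$

By (5.5)–(5.7) and $2-q\ge1/l$, either $w=0$ or $\|w\|^{q-1}=O(b^{1/(2l)})$. For small $b$, the second alternative forces $q>1$ and $\|w\|<1$, so that $\|w\|\le\|w\|^{q-1}$. In both cases, $\|w\|=O(b^{1/(2l)})$.

Finally,

$$u-f^\circ=\mathbf k^\top\mathbf K^{-1}(\mathbf u+\mathbf w-\mathbf y)-\mathbf k^\top\mathbf K^{-1}\mathbf w+\mathbf k^\top(\mathbf K^{-1}-\mathbf D^{-1})\mathbf y+(\mathbf k-\mathbf d)^\top\mathbf D^{-1}\mathbf y.$$

Uniformly on $X$, the four terms are $O(b)$, $O(\|w\|)$, $O(b)$ and $O(b^2)$. Since $\|w\|_\infty\le\|w\|$, we obtain $\|f_{\mathbf z,\lambda}-f^\circ\|_\infty=O(b^{1/(2l)})$. Now take $b$ small enough. □

### 5.3. Error of the Selected Level

Fix $l\ge3$ and $m\in I_l$. Write $D=a_l(F+W_{l,O_l})+b_lW_{l,A_l}$. The kernel $F$ vanishes on $B_{l-1}$, satisfies $\mathcal H_F\subset V_{l-2}$, and dominates $\sum_{k\le l-2}U_k$ in the positive semidefinite order.

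Define $K^\flat(x,x')=K([x],[x'])$ if both points lie in $O_l$ or both lie in $B_{l-1}$, and $K^\flat(x,x')=0$ otherwise. Put $\Gamma=F+K^\flat$ and

$$g_{\mathbf z}=\arg\min_{g\in\mathcal H_\Gamma}\Big\{\sum_{i=1}^m(y_i-g(x_i))^2+\|g\|_\Gamma^2\Big\}.$$

Under (T3), every $u\in V_{l-2}$ satisfies $\|u\|_\infty\le2\max_i|u(x_i)|$. Consequently,

$$\|u+g\|_\infty\le2\max_i|(u+g)(x_i)|+3\|g\|_\infty\qquad(u\in V_{l-2},\ g\text{ bounded}).\tag{5.8}$$

The next proof follows the leave-one-out approach of Mourtada and Rosasco [18].

**Lemma 5.5.** *The quantity $\mathbb E\big[\mathbf 1_{\rm(T3)}\|g_{\mathbf z}-f_\rho\|_\rho^2\big]$ is bounded by the right side of (5.1).*

*Proof.* Put $L=4+9\kappa^2$. Under (T3), inequality (5.8) gives

$$\|f\|_\infty^2\le L\Big(\sum_if(x_i)^2+\|f\|_\Gamma^2\Big),\qquad f\in\mathcal H_\Gamma.\tag{5.9}$$

Draw $m+1$ examples. Let $\mathbf\Gamma$ be their Gram matrix, $H=\mathbf\Gamma(\mathbf\Gamma+I)^{-1}$, and $\mathbf f=(f_\rho(x_i))_i$. The ridge estimate computed without example $i$ has error at $x_i$ equal to

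$$\frac{((H-I)\mathbf f)_i+\sum_{k\ne i}H_{ik}\varepsilon_k}{1-H_{ii}}.$$

Suppose the other $m$ inputs satisfy (T3). The ridge fit $f$ to the $i$th unit vector has $f(x_i)=H_{ii}$ and $\sum_kf(x_k)^2+\|f\|_\Gamma^2=H_{ii}$. Thus (5.9) gives $H_{ii}^2\le L(H_{ii}-H_{ii}^2)$, and so $(1-H_{ii})^{-1}\le1+L$.

Average over $i$ and over the noise, using $0\preceq H\preceq I$. The quantity in the lemma is at most

$$\frac{(1+L)^2}{m+1}\,\mathbb E\big[\mathbf f^\top(I-H)\mathbf f+T^2d(\mathbf\Gamma)\big].\tag{5.10}$$

The form $\mathbf f^\top(I-H)\mathbf f$ is the minimal ridge objective for the data $\mathbf f$. Hence

$$\frac{\mathbb E\,\mathbf f^\top(I-H)\mathbf f}{m+1}\le\inf_{g\in\mathcal H_\Gamma}\Big\{\|g-f_\rho\|_\rho^2+\frac{\|g\|_\Gamma^2}m\Big\}.$$

Given $f\in\mathcal H_{K+\widetilde K}$, decompose it optimally as $f_0+f_-+f_+$ in the spaces of $K$, $\sum_{k\le l-2}U_k$ and $\sum_{k\ge l-1}U_k$. Take $g(x)=f_0([x])+f_-(x)$. Then $\|g\|_\Gamma^2\le2\|f\|_{K+\widetilde K}^2$. Choice 2, (5.3) and $m\le t_l^2$ give $\|f-g\|_\infty^2\le2\|f\|_{K+\widetilde K}^2/m$. So the last infimum is at most six times the infimum in (5.1).

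For the other term of (5.10), note that $d$ is monotone and subadditive. It is bounded by both rank and trace, and it does not increase on passing to a principal submatrix. Let $G$ be the Gram matrix of $K$. The matrix $(K([x_i],[x_k]))_{i,k}$ is at most $2G+2\Delta$, where $\Delta$ is the Gram matrix of the vectors $K(x_i,\cdot)-K([x_i],\cdot)$. By choice 2, $\operatorname{tr}\Delta\le2$. Since $K^\flat$ has two blocks,

$$d(\mathbf\Gamma)\le\dim V_{l-2}+4d(G)+8.$$

Choice 1 gives $\dim V_{l-2}\le\omega(m)$, and (4.1) gives $\mathbb E\,d(G)\le2\mathcal N_K(1/m)$. □

*Proof of Theorem 5.1.* Take $m$ so large that every $l$ with $m\in I_l$ satisfies $l\ge\max\{3,T\}$ and $q\le2-1/l$. Consider an $l$-typical sample.

Rescaling the two diagonal blocks of $D$ does not change its interpolant. Thus $f^\circ$ is also the interpolant of least norm for $D^*=F+W_{l,O_l}+W_{l,A_l}$. By (T1), the Gram matrix of $D^*$ is the Gram matrix of $\Gamma$ plus the identity. We now divide $X$ into three parts.

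- If $x\in P_l\setminus B_l$ lies in an unoccupied cube, then $D^*(x,x_i)=\Gamma(x,x_i)$ for all $i$. Hence $f^\circ(x)=g_{\mathbf z}(x)$.
- On $B_l$ we have $f^\circ=0$. A typical sample misses $B_l$, so the expected contribution is at most $T^2\rho_X(B_l)(1-\rho_X(B_l))^m\le T^2/m$.
- The remaining set has measure at most $C_0(m+1)/N_l$. Since $\|f^\circ\|_{D^*}^2\le mT^2$, inequality (5.8) gives $\|f^\circ\|_\infty\le C\sqrt m$. The contribution is at most $Cm^2/N_l\le C/m$.

Lemma 5.4 gives $\|f_{\mathbf z,\lambda}-f^\circ\|_\infty^2\le1/m$. Apply Lemma 5.5 and sum over the at most two possible values of $l$. This proves the bound without projection on the event of Lemma 5.3. On its complement, the projected error is at most $4T^2$, which proves (5.1). □

*Proof of Theorem 1.3.* Take $\omega(m)=1+\log m$. For (a), use $K=0$ and insert $f=f_\rho$ in (5.1).

For (b), let $K$ be the reproducing kernel of $H^{s+n/2}(X)$. As the density is bounded above, its eigenvalues are $O(i^{-(2s+n)/n})$ [20]. Hence $\mathcal N_K(1/m)=O(m^{n/(2s+n)})$. Extend $f_\rho$ to $H^s(\mathbb R^n)$, and cut off its Fourier transform at radius $R=m^{1/(2s+n)}$. The resulting function $f$ has $\|f-f_\rho\|_\rho^2=O(R^{-2s})$ and $\|f\|_K^2=O(R^n)$. Inserting it in (5.1) gives the stated rate. □

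Haas et al. [11] obtain the Sobolev rate for interpolation, up to a factor $\log^2m$, with a kernel that changes with $m$ and under more general noise conditions. In Theorem 1.3 the norm is fixed and no logarithmic factor occurs. This norm is also close to a Hilbert norm, since

$$\|f\|_{\widetilde K}\le\|f\|_{2,q}\le2^{1/(2p)}\|f\|_{\widetilde K}$$

and $p$ may be arbitrarily large.

Both of our results apply to the dictionary in Theorem 1.3(a). Let $p<\infty$, and let $\rho$ be regular and noisy, with $f_\rho\in\mathcal H_{\widetilde K}$ and $\|f_\rho\|_\infty<T$. The error is nearly parametric for the parameters used in [1], and again for $\lambda\le\lambda_m^*$. For infinitely many $m$ it rises to at least $1/(\log m\,(\log\log m)^3)$ between these two ranges.

## 6. Further Study

The dictionary in Section 5 is designed to exhibit a possibility, and its amplitudes decrease too quickly for practical use. Its switching mechanism relies on a distinguished part of the input space. We do not know whether finitely many translation invariant kernels on a torus can interpolate at the minimax rate. The dictionary in Theorem 1.3(b) also depends on $s$, and we do not know whether one finite dictionary can serve all Sobolev classes at $\lambda=0$.

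For the lower bound, a factor $(\log\log m)^3$ separates Theorem 1.1 from Remark 4.2. One power comes from the function $h$, which pays for choosing the deleted points after seeing the noise. It would be interesting to know whether (4.2) holds with a constant multiple of $e_m(\lambda)/\tau^2$ in place of $h(e_m(\lambda)/\tau^2)$.
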